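\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the learning speedup of a hybrid quantum-classical agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Amplitude amplification lets a reinforcement learning agent find rewards quadratically faster. Hamann and W\"olk showed that this advantage extends to the whole learning process. If a classical agent learns after $\av{T}_c$ epochs and $\av{J}$ rewards on average, its hybrid version learns after $\av{T}_q\le\alpha\sqrt{\av{T}_c\av{J}}$ epochs on average, where $\alpha$ is the constant of a single quantum search. In this paper, we give a shorter proof. We write the three averages as sums over the same set with the same weights, and the theorem becomes one application of the Cauchy-Schwarz inequality. The same sums give the speedup for limited coherence. We also bound $\alpha$ directly, so that no result on quantum search has to be assumed.
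\end{abstract}

\maketitle

\section{Introduction}

In reinforcement learning, an agent improves its behavior using rewards handed out by an environment \cite{Sutton}. If the environment accepts actions in superposition \cite{Dunjko}, rewards can be found faster by amplitude amplification \cite{Grover,BBHT,BHMT}. A hybrid agent, which follows each quantum search by a classical policy update, was demonstrated in \cite{Saggio} and has since been adapted to changing environments \cite{Sefrin}.

The bound $\av{T}_q\le\alpha\sqrt{J\av{T}_c}$ for a fixed number $J$ of rewards appears in \cite{Saggio}. The general theorem, in which $J$ and the sequence of policies are random, is Theorem~2 of Hamann and W\"olk \cite{HW}. Their proof, the only one we know, conditions on all the rewards that the agent will find until it has learned. It works with a distribution on infinite histories, computes the joint law of the duration and the result of a search, and derives the waiting times conditioned on the future. It then averages in two stages, with a Cauchy-Schwarz inequality in each. The cost of one quantum search is taken from \cite{BBHT}.

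In this paper, we condition on the past only. We list every situation in which an agent might have to search, and weight it by the probability that it ever occurs. The joint law, the conditioning on the future and the two-stage average are then not needed. Such weights are familiar as occupation measures of Markov processes \cite{Puterman}. The closest use of them is by D\"urr and H\o yer \cite{DH}, who bound the cost of quantum minimum finding by summing, over all thresholds, the probability of a visit times the cost of a search.

We recall the setting in Secs.~\ref{sec:rl} and \ref{sec:qrl} and the hybrid agent in Sec.~\ref{sec:agent}. Section~\ref{sec:analysis} proves the three theorems of \cite{HW}, with their original numbering, and Sec.~\ref{sec:end} concludes. Appendix~\ref{app:search} replaces the appeal to \cite{BBHT} by a direct argument.

\section{Classical reinforcement learning}\label{sec:rl}

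We use the setting of \cite{HW}. The environment is deterministic, time independent and strictly epochal. In each epoch the agent plays one of finitely many action sequences $\vec a$, which determines the percepts and the reward $r(\vec a)\ge0$. The environment is then reset. We call $\vec a$ rewarded if $r(\vec a)>0$.

The \emph{rewarded history} $h$ of an agent is the finite list of rewarded sequences it has played so far. It starts as the empty list $\emptyset$, and $h\vec a$ denotes $h$ with $\vec a$ appended. The policy is a distribution $\Pi_h$ on action sequences, which may depend on $h$ in any way but depends on nothing else. Its winning probability is
\begin{equation}
Q(h)=\sum_{\vec a:\,r(\vec a)>0}\Pi_h(\vec a).
\end{equation}

The \emph{search at $h$} consists of the epochs played while the rewarded history equals $h$. It ends with the next reward. The classical agent samples $\vec a$ from $\Pi_h$ in every epoch, so its search at $h$ lasts $1/Q(h)$ epochs on average.

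\section{Quantum-enhanced exploration}\label{sec:qrl}

The hybrid agent can also spend $\alpha_o\ge1$ epochs to apply an oracle $O_E$, which flips the sign of $\ket{\vec a}$ exactly when $\vec a$ is rewarded. This access is part of the model \cite{Dunjko,HW}, and typically $\alpha_o\in\{1,2\}$.

Fix $h$ and write $Q=Q(h)=\sin^2\theta$ with $0<\theta\le\pi/2$. The agent prepares
\begin{equation}
\ket{\psi}=\sum_{\vec a}\sqrt{\Pi_h(\vec a)}\,\ket{\vec a}
=\sin\theta\,\ket{w}+\cos\theta\,\ket{l},
\end{equation}
where $\ket w$ and $\ket l$ are the normalized rewarded and unrewarded parts. A Grover iteration is $O_E$ followed by the reflection about $\ket\psi$. In the plane of $\ket w$ and $\ket l$, these are reflections about two axes that enclose the angle $\theta$, so their product rotates by $2\theta$ \cite{BHMT}. After $k$ iterations, the amplitude of $\ket w$ is $\sin[(2k+1)\theta]$. A measurement therefore returns a given rewarded $\vec a$ with probability
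\begin{equation}\label{eq:rot}
\sin^2[(2k+1)\theta]\;\frac{\Pi_h(\vec a)}{Q(h)}.
\end{equation}

\section{Description of the hybrid agent}\label{sec:agent}

The hybrid agent has the same policies $\Pi_h$ as the classical agent. It begins the search at $h$ with a lower bound $0<Q_{\min}\le Q(h)$, sets $m=1$ and $\lambda=6/5$, and repeats the following round \cite{BBHT,HW}.
\begin{enumerate}
\item Draw $k$ uniformly from the integers $0\le k<m$.
\item Prepare $\ket\psi$, apply $k$ Grover iterations, and measure an action sequence $\vec a$.
\item Play $\vec a$ in one classical test epoch. If it is rewarded, go on to the search at $h\vec a$. Otherwise replace $m$ by $\min\{\lambda m,1/\sqrt{Q_{\min}}\}$.
\end{enumerate}
A round takes $\alpha_ok+1$ epochs. The classical agent is the special case in which $k=0$ in every round.

For a given threshold $Q_l$, the \emph{search constant} $\alpha$ is the smallest number such that every search with winning probability $0<Q<Q_l$ has average duration
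\begin{equation}\label{eq:alpha}
\tau\le\alpha/\sqrt Q .
\end{equation}
This is the role of $\alpha=\alpha_s\alpha_o$ in Eq.~(15) of \cite{HW}. The following lemma, proven in Appendix~\ref{app:search}, shows that $\alpha$ is bounded independently of the problem.

\begin{lemma}\label{lem}
Let $0<Q\le7/16$. On average, a search uses at most $11/(5\sqrt Q)$ Grover iterations and at most
\begin{equation}\label{eq:tests}
\min\Big\{\frac{22}{5\sqrt Q},\;6+\log_\lambda\frac1{\sqrt Q}\Big\}
\end{equation}
test epochs.
\end{lemma}

For comparison, the typical value $\alpha_s\approx9/4$ quoted in \cite{HW} is that of \cite{BBHT}, where it counts Grover iterations only and refers to $Q\to0$. Counted in this way, Lemma~\ref{lem} gives $11/5<9/4$ on its whole range. With the test epochs included, it gives $\alpha\le\frac{11}5(\alpha_o+2)$ for all $Q_l\le7/16$. For $Q_l\le10^{-6}$ it gives $\alpha<\frac94\alpha_o$, because $z(6-\log_\lambda z)<1/20$ for $0<z\le10^{-3}$. Other bounds that include the tests can be found in \cite{Cade}, and smaller constants for a different choice of $k$ are reported in \cite{Senge}.

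\section{Analysis of the hybrid agent}\label{sec:analysis}

\subsection{Probability of reaching a rewarded history}

Let $p(h)$ be the probability that the rewarded history of an agent equals $h$ at some time. As observed in \cite{HW}, amplification does not change the relative weights of the rewarded sequences, and this has the following consequence.

\begin{theorem}\label{thm:same}
The classical and the hybrid agent have the same $p(h)$ for every $h$.
\end{theorem}

\begin{proof}
If $Q(h)=0$, neither agent gets beyond $h$. If $Q(h)>0$, the search at $h$ ends with probability one, since every round uses $k=0$ with a probability bounded away from zero. By Eq.~\eqref{eq:rot}, whichever round ends it and whatever $k$ that round uses, the result is $\vec a$ with probability $\Pi_h(\vec a)/Q(h)$. So both agents obey the recursion $p(h\vec a)=p(h)\Pi_h(\vec a)/Q(h)$ with $p(\emptyset)=1$.
\end{proof}

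\subsection{Learning time}

An agent has learned once its winning probability first reaches the threshold $Q_l$. The learning time $T$ is the number of epochs played until then, and $J$ is the number of rewards found until then. The threshold is \emph{achievable} if $T$ is finite with probability one. The theorem of \cite{HW} concerns achievable thresholds below $Q_{\max}$, where $Q_{\max}\le(3-\sqrt2)/4\approx0.3964$. All of these are below $7/16$.

\begin{theorem}\label{thm:main}
For every achievable $Q_l\le7/16$, the average learning times of the hybrid and the classical agent satisfy
\begin{equation}\label{eq:main}
\av{T}_q\le\alpha\sqrt{\av{T}_c\av{J}},
\end{equation}
where $\alpha\le\frac{11}5(\alpha_o+2)$ is the search constant.
\end{theorem}

\begin{proof}
Let $\cH$ be the set of rewarded histories at which learning is still unfinished. That is, $h\in\cH$ if $p(h)>0$ and $Q(h')<Q_l$ for every initial segment $h'$ of $h$, including $\emptyset$ and $h$. Achievability implies $Q(h)>0$ on $\cH$.

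Until it has learned, an agent performs exactly one search at each $h\in\cH$ that it reaches, and does nothing else. Both agents reach $h$ with probability $p(h)$. Given that it takes place, the search at $h$ yields one reward, and its average duration is $1/Q(h)$ for the classical agent and some $\tau(h)\le\alpha/\sqrt{Q(h)}$ for the hybrid agent. By linearity of expectation,
\begin{gather}
\av{J}=\sum_{h\in\cH}p(h),\qquad
\av{T}_c=\sum_{h\in\cH}\frac{p(h)}{Q(h)},\label{eq:sums}\\
\av{T}_q=\sum_{h\in\cH}p(h)\,\tau(h).\label{eq:sumq}
\end{gather}
The Cauchy-Schwarz inequality now gives
\[
\av{T}_q\le\alpha\sum_{h\in\cH}\sqrt{\frac{p(h)}{Q(h)}}\,\sqrt{p(h)}
\le\alpha\sqrt{\av{T}_c\av{J}}.\qedhere
\]
\end{proof}

All terms are nonnegative, so the proof also holds when $\cH$ or the averages are infinite. It loses nothing in the constant. Indeed, for an agent that learns from its first reward, $\cH=\{\emptyset\}$ and Eq.~\eqref{eq:main} is Eq.~\eqref{eq:alpha} itself.

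The proof uses only two properties of a search: it returns $\vec a$ with probability $\Pi_h(\vec a)/Q(h)$, and it obeys Eq.~\eqref{eq:alpha}. Hence Eq.~\eqref{eq:main} holds for every other amplification routine with these properties, such as one tuned to a known $Q$, with that routine's own $\alpha$. The duration of a search may even be correlated with its result.

\subsection{Limited coherence}

Suppose that at most $k_{\max}\ge1$ Grover iterations can be applied in a row. As in the proof of Theorem~3 of \cite{HW}, let the agent use $k=k_{\max}$ in every round. We take the estimate for one search from there, and the averaging is again done by Eqs.~\eqref{eq:sums} and \eqref{eq:sumq}.

\begin{theorem}
For every achievable threshold $Q_l<\sin^2[\pi/(4k_{\max}+2)]$, this agent satisfies
\begin{equation}
\av{T}_q\le\frac{\alpha_o\pi^2}{16\,k_{\max}}\av{T}_c .
\end{equation}
\end{theorem}

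\begin{proof}
Write $k=k_{\max}$. On $\cH$ we have $(2k+1)\theta<\pi/2$, so a round succeeds with probability
\[
\sin^2[(2k+1)\theta]\ge\frac4{\pi^2}(2k+1)^2\theta^2\ge\frac{16}{\pi^2}k(k+1)Q(h).
\]
In particular these searches end, and the recursion for $p(h)$ is unchanged on $\cH$. A round takes at most $\alpha_o(k+1)$ epochs, so $\tau(h)\le\alpha_o\pi^2/[16kQ(h)]$. Insert this into Eq.~\eqref{eq:sumq} and compare with Eq.~\eqref{eq:sums}.
\end{proof}

\section{Conclusions and outlook}\label{sec:end}

The number of rewards and the two learning times are the sums of $1$, $1/Q$ and $\tau$ with one common weight $p(h)$. The quadratic speedup of \cite{HW} follows from this by a single inequality. Other bounds on one search carry over just as directly. If $\tau\le g(1/Q)$ with $g$ concave, and if $\av{J}$ is positive and $\av{T}_c$ is finite, then Jensen's inequality for the distribution $p(h)/\av{J}$ gives $\av{T}_q\le\av{J}\,g(\av{T}_c/\av{J})$.

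Like the original proof, ours needs the policy to depend on rewarded epochs only. If an agent also learns from failures, its classical and hybrid versions may reach different policies, and a common weight need not exist.

\appendix

\section{Cost of a single search}\label{app:search}

We prove Lemma~\ref{lem}. The failure probability below is computed as in Lemma~2 of \cite{BBHT}. We then add up the rounds with a potential function, a standard method of drift analysis \cite{Lengler}. Note that $Q\le7/16$ gives $\cos\theta\ge3/4>\sin\theta$.

Consider a round with parameter $m$, and put $n=\lceil m\rceil$ and $y=2m\sin2\theta$. Summing the identity $2\sin2\theta\cos[(4k+2)\theta]=\sin[(4k+4)\theta]-\sin4k\theta$ over $k$ shows that the round fails with probability
\[
f=\frac1n\sum_{k=0}^{n-1}\cos^2[(2k+1)\theta]
=\frac12+\frac{\sin4n\theta}{4n\sin2\theta}\le\frac{y+1}{2y}.
\]
We claim that the positive function
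\begin{equation}
V(y)=\begin{cases}88-25y,&0<y\le1,\\ 15y+48/y,&y\ge1,\end{cases}
\end{equation}
satisfies
\begin{equation}\label{eq:drift}
5y\le V(y)-f\,V(\lambda y).
\end{equation}
The line $88-25y$ is the chord of the convex branch of $V$ between $1$ and $6/5$. So for $y\le1$ we have $V(\lambda y)\le88-30y$, and the claim follows from $f\le1$. For $y\ge1$ it follows from
\[
V(y)-5y-\frac{y+1}{2y}V(\lambda y)=\frac{(y-1)[(y-4)^2+4]}{y^2}\ge0 .
\]

Let $\rho_i$ be the probability that round $i=0,1,\dots$ is played, and let $m_i,y_i,f_i$ be its parameters, so that $\rho_{i+1}=f_i\rho_i$. The cap on $m$ corresponds to a cap on $y$ of at least $4\cos\theta\ge3$, and $V$ increases on $[3,\infty)$. Therefore $V(y_{i+1})\le V(\lambda y_i)$, and Eq.~\eqref{eq:drift} gives
\[
5\rho_iy_i\le\rho_iV(y_i)-\rho_{i+1}V(y_{i+1}).
\]
The sum over $i$ telescopes to $5\sum_i\rho_iy_i\le V(y_0)$, where $y_0=4\sin\theta\cos\theta\le2$.

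Moreover, $V(y_0)\le88\cos\theta$. For $1\le y_0\le2$ this holds because $V(y_0)\le63$. For $y_0\le1$ it holds because $V(y_0)=88-100\sin\theta\cos\theta\le88\cos^2\theta$. Since $m_i=y_i/y_0$, we obtain
\begin{equation}
S:=\sum_i\rho_im_i\le\frac{88\cos\theta}{5y_0}=\frac{22}{5\sqrt Q}.
\end{equation}

Round $i$ uses on average $(\lceil m_i\rceil-1)/2<m_i/2$ Grover iterations, so the search uses at most $S/2$. The average number of test epochs is $\sum_i\rho_i$, which is at most $S$. Finally, at most $1+\log_\lambda(1/\sqrt Q)$ rounds have $m_i<1/\sqrt Q$, and the other rounds contribute at most $\sqrt Q\,S<5$ to $\sum_i\rho_i$. This proves Eq.~\eqref{eq:tests}. \qed

\end{document}
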